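\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}

\title{Logarithmic Transmitter-side Redundancy is Order-Optimal for Linear
Shared-Cache Delivery in Large Static Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lampiris, Serbetci, Spyropoulos, Caire and Elia use file popularity to decide how
many of $K_T$ transmitters should store each file. Their delivery either serves the
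requests for a file as if they were unrelated, or multicasts the file on its own. We
determine how far linear schemes can improve on this, for their shared-cache
receiver placement, $K_T\ge3$, and constant generic channels known to all nodes.

We construct a code that multicasts many files at once, to groups that may be far
larger than $K_T$, with no additional subpacketization. We also prove a lower bound
for linear schemes of any subpacketization. For every popularity distribution the two
agree within an absolute factor and an additive constant, provided that the
transmitters can give each file a redundancy logarithmic in its expected number of
requests. With $K_T^{\beta}$ requests per file on average, uniform popularity,
non-integer $\beta>0$ and fixed normalized cache sizes, the optimal speed-up over
plain multicasting is asymptotic to $K_T/\lceil\beta\rceil$ as the library and then
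$K_T$ grow. For $\beta>1$ the earlier scheme gives no speed-up in this limit. The
additive constant does not depend on the numbers of users and files but is very
large, so the gains are asymptotic. The lower bound holds at every network size.
\end{abstract}

\section{Introduction}
Coded caching, introduced by Maddah-Ali and Niesen~\cite{MN}, lets one transmission
serve several receivers, each of which removes the unwanted parts using its cache.
Suppose that $K$ users each store a fraction $\gamma$ of a library of $N$ files. A
finite file can be cut into only so many pieces, and this limits the number $\Lambda$
of distinct caches~\cite{Shan}. With $\binom{\Lambda}{\Lambda\gamma}$ subfiles per
file, a single transmitter needs time $K(1-\gamma)/(1+\Lambda\gamma)$.

\paragraph*{Transmitter-side redundancy and file popularity}
Networks with several cache-aided transmitters were studied in~\cite{Shar,Nad}. If
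each of $K_T$ transmitters stores a fraction $\gamma_T$ of the library, a file can be
kept at $L=K_T\gamma_T$ of them. Lampiris and Elia~\cite{LE} showed that this divides
the above delay by $L$ at the same subpacketization.

Lampiris \emph{et al.}~\cite{Src} then let the redundancy $L_n$ of file $n$ depend on
its popularity $p_n$. They set aside a sub-library $\mathcal B_1$ of very popular
files, which are stored once and multicast one after another. Written file by file,
the delay that they optimize is
\begin{equation}\label{eq:src}
|\mathcal B_1|+(1-\gamma)\sum_{n\notin\mathcal B_1}\frac{x_n}{L_n},
\qquad x_n\triangleq\frac{Kp_n}{1+\Lambda\gamma}.
\end{equation}
We call $x_n$ the \emph{load} of file $n$. In~\eqref{eq:src} a file benefits from
being requested repeatedly or from being stored repeatedly, but never from both. Even
with the whole library at every transmitter, the delay is at least
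\begin{equation}\label{eq:srclow}
(1-\gamma)\sum_{n}\min\{1,x_n/K_T\}.
\end{equation}
Redundancy thus stops helping once the load is of order $K_T$, in line with the
diminishing returns that~\cite{Src} reports for very popular files.

\paragraph*{Repeated requests and multiple transmitters}
Sending different files to different groups of $r$ users is the multigroup multicast
problem, also known as the finite-state compound broadcast channel. Zero-forcing needs
$1+(c-1)r$ antennas to serve $c$ groups in one slot~\cite{JC}. Weingarten, Shamai and
Kramer~\cite{WSK} coded linearly across slots to obtain $2r/(2r-K_T+1)$ degrees of
freedom (DoF) for two groups with $r\ge K_T$. They conjectured that this is optimal,
so that the DoF would tend to one as $r$ grows.

The conjecture was disproved by Gou, Jafar and Wang~\cite{GJW} and by
Maddah-Ali~\cite{MA}, who achieve $K_Tc/(K_T+c-1)$ DoF for $c$ groups of any size.
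Their general schemes use number-theoretic alignment. They are not linear, and they
split each message into a number of streams exponential in the number of users.
Alignment over time-varying channels, applied to caching in~\cite{HND}, also relies on
very long symbol extensions for each message. Neither approach respects the file-size
constraint behind~\eqref{eq:src}. To our knowledge, it has remained open what linear
schemes can achieve with many groups on a constant channel, with or without that
constraint.

\subsection*{Current contribution: Combining natural multicasting with spatial multiplexing}
We keep the receiver-side placement of~\cite{Src}, and consider linear schemes over
constant generic channels known to all nodes, with $K_T\ge3$. The answer is expressed
through
\begin{equation}\label{eq:phi}
\sigma_m=\binom{K_T+m-1}{m},\qquad
\mu(x)=\min\{m\ge0:\sigma_m>x\},\qquad
\phi(x)=\begin{cases}
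\dfrac{x}{K_T},&0\le x<1,\\[2mm]
\dfrac{\mu(x)}{K_T-1+\mu(x)},&x\ge1.
\end{cases}
\end{equation}
For integer $r$, $\mu(r)$ is the least degree of a nonzero homogeneous polynomial that
vanishes at $r$ generic channel vectors. For $r$ polynomial in $K_T$ it is about
$\log r/\log K_T$, rounded up.

$\bullet$ We give a code in which the divisor $L_n$ of~\eqref{eq:src} becomes
$\binom{K_T-1}{L_n-1}$, in exchange for a fixed charge of at most
$(L_n-1)/(K_T-L_n+1)$ per file. This holds up to a factor $1+\epsilon$ and an additive
constant, with whole files at the transmitters and unchanged subpacketization
(Theorem~\ref{th:ach}).

$\bullet$ Without receiver caches, we show that every linear scheme needs time at
least $\sum_n\phi(r_n)$ when file $n$ has $r_n$ requests, even with full transmitter
cooperation. Theorem~\ref{th:conv} gives the version with caches.

$\bullet$ For every popularity distribution, the optimal linear delay is therefore
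$(1-\gamma)\sum_n\phi(x_n)$, up to an absolute factor and an additive constant,
provided that $L\ge2+2\log_2(1+\frac{K}{N(1+\Lambda\gamma)})$
(Theorem~\ref{th:main}). For Zipf popularity with $\alpha>1$, $L>2$ and
$1\ll K\ll N^\alpha$, this is smaller than~\eqref{eq:srclow} by a factor
$\Omega(K_T^{1-1/\alpha})$ (Corollary~\ref{cor:zipf}).

$\bullet$ For uniform popularity with $K_T^\beta$ requests per file, non-integer
$\beta>0$ and fixed $\Lambda,\gamma,\gamma_T$, we find the leading constant as first
$N$ and then $K_T$ grow (Theorem~\ref{th:stair}).

Redundancy does eventually stop helping, since $\phi(x)\to1$. However, $\phi(x)$
becomes of order one only at loads exponential in $K_T$. The additive constants above
are independent of $K$, $N$ and the popularity, but they are enormous, because the
code works on very large batches of files.

Several ingredients have precedents. Writing data as a multilinear polynomial and
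revealing its gradient is the device of Woodruff and Yekhanin for private information
retrieval~\cite{WY}. That a large box of monomials barely grows under multiplication
is the basis of Cadambe--Jafar alignment~\cite{CJ}. Aligning over many single-stream
users goes back to~\cite{ST,SHT}. Our lower bound uses Sperner's growth inequality for
polynomial ideals~\cite{Sp}, accumulated over degrees as in the LYM
inequality~\cite{Lub}.

\paragraph*{Paper outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:scheme} presents the code
and the resulting policies, and Section~\ref{sec:conv} proves the lower bound.
Section~\ref{sec:perf} compares the two, and Section~\ref{sec:num} evaluates them for
$50$ transmitters. The longer calculations are in the appendices.

\section{System Model \& Notation}\label{sec:model}
There are $K_T\ge3$ transmitters and $K$ users, all with one antenna. If the
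transmitters send $\bs\in\C^{K_T}$ in a slot, user $k$ observes $\bh_k^T\bs$ plus
noise. The vectors $\bh_1,\dots,\bh_K$ have a joint density, stay constant during
delivery, and are known to all nodes. Unless a demand is specified, each user
independently requests file $W^n$ with probability $p_n$, for an arbitrary
distribution $p$.

Each transmitter stores at most $\gamma_TN$ files' worth of data, where $\gamma_TN$ is
an integer and $L=K_T\gamma_T\ge1$. The receiver-side placement is that of~\cite{Src}.
Let $t=\Lambda\gamma<\Lambda$ be an integer and let $\Lambda$ divide $K$. File $W^n$
consists of equal subfiles $W^n_\tau$, indexed by the $t$-subsets $\tau$ of
$[\Lambda]$. Cache $\ell$ holds all $W^n_\tau$ with $\ell\in\tau$, and is given to
$K/\Lambda$ users.

A \emph{linear scheme} cuts each file into $F$ equal packets, refining the subfiles,
and treats each packet as a complex symbol. In each of $S$ slots, each transmitter
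sends a linear combination of the packets it stores. Each user must obtain every
requested packet as a linear combination of its cached packets and its noiseless
observations in all $S$ slots. Both $S$ and the coefficients may depend on the demands
and the channel. They do not depend on the signal-to-noise ratio, so each packet
carries one DoF and we omit the noise. The delay is $T=S/F$. We write $T^\star$ for
the infimum of $\E\{T\}$ over all $F$, all transmitter-side placements and all linear
schemes that succeed for almost every channel.

\subsubsection*{Notation}
We write $[k]=\{1,\dots,k\}$ and $\kappa=K_T-1$. For a set $A$, $\mathbf 1_A$ is its
indicator vector and $\bxi^A=\prod_{j\in A}\xi_j$. The space of forms (homogeneous
polynomials) of degree $m$ in $K_T$ variables is $\mathcal F_m$. Its dimension is
$\sigma_m$, and $\sigma_{m-1}/\sigma_m=m/(\kappa+m)$. We use the following standard
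fact throughout.

\begin{lemma}\label{lem:int}
Let $\mathcal P$ be a $B$-dimensional space of polynomials. For almost every choice of
$B$ points, evaluation at these points is a bijection from $\mathcal P$ to $\C^B$.
\end{lemma}
\begin{proof}
Choose points one at a time, each outside the zero set of some nonzero member of
$\mathcal P$ that vanishes at the earlier ones. Each choice lowers the dimension of the
vanishing subspace by one. So the determinant of the evaluation map is a nonzero
polynomial in the points.
\end{proof}

\section{Caching and delivery policies \& achievable delay}\label{sec:scheme}
We first describe the code for one symbol per file and no receiver caches. We then
give the placement and add the caches.

\subsection{The gradient code}
Suppose that transmitter $j$ sends the coefficients of $\partial P/\partial\xi_j$ for
some polynomial $P$. Each user then observes the derivative of $P$ in the direction of
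its own channel. From one value of $P$, it can compute $P$ on the whole line through
that point in this direction. We single out a transmitter $a$ to supply such starting
values, and call $\by=(h_j/h_a)_{j\ne a}\in\C^\kappa$ the \emph{normalized channel} of
a user with channel $\bh$.

\begin{example}\label{ex:quad}
For each pair $\{i,j\}$ of transmitters other than $a$, let a symbol $w_{ij}=w_{ji}$
be stored at $i$, $j$ and $a$, and be wanted by $r$ users. Put
$P(\bxi)=\sum_{i<j}w_{ij}\xi_i\xi_j$, so that $w_{ij}=P(\mathbf 1_{\{i,j\}})$. In slot
$i$, each transmitter $j\notin\{i,a\}$ sends $w_{ij}$. After dividing by $h_a$, a user
has $Y_i=\sum_{j\ne i}y_jw_{ij}$, and for every point $\bth$,
\[
P(\bth+\by)=P(\bth)+\sum_i(\theta_i+y_i/2)\,Y_i .
\]
Suppose that the $k$-th user of $w_{ij}$ happened to have normalized channel
$\mathbf 1_{\{i,j\}}-\bth_k$, with the same $\bth_k$ for all pairs. Then transmitter
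$a$ could finish by sending $P(\bth_1),\dots,P(\bth_r)$. In total, $\binom\kappa2$
symbols would reach $r$ users each in $\kappa+r$ slots.
\end{example}

Actual channels do not satisfy these relations. However, the channels of any
\emph{one} group have the required form for some $\bth_1,\dots,\bth_r$. We therefore
treat the $\bth_k$ as indeterminates, and let each group substitute its own values.

Fix integers $m\in[\kappa]$ and $r,d\ge1$, and let $B=d^{r\kappa}$. A \emph{batch}
contains, for every $m$-subset $A$ of $[K_T]\setminus\{a\}$, exactly $B$ symbols of
\emph{type} $(a,A)$, which are stored at the transmitters in $A\cup\{a\}$. Each symbol
is wanted by $r$ users, placed in positions $1,\dots,r$. No user wants two symbols.

\begin{lemma}\label{lem:grad}
For almost every channel, the transmitters can form $\binom{\kappa}{m-1}B$
\emph{common} vectors and, for each position $k\in[r]$, $(1+1/d)^{\kappa}B$
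\emph{private} vectors, all linear in the symbols of the batch, with the following
property. Every user in position $k$ recovers its symbol linearly from its
observations of the common vectors and of the vectors private to $k$. For $m=1$ the
common vectors can be omitted.
\end{lemma}
\begin{proof}
Let $\bth=(\bth_1,\dots,\bth_r)$ consist of $r$ blocks of $\kappa$ indeterminates. Let
$\mathcal P$ be the $B$-dimensional space of polynomials in $\bth$ of degree less than
$d$ in each indeterminate. To a symbol $w_f$ of type $(a,A)$, whose users have
normalized channels $\by_{f,1},\dots,\by_{f,r}$, associate the point
\[
\bth^f=(\mathbf 1_A-\by_{f,1},\dots,\mathbf 1_A-\by_{f,r}).
\]
Different symbols have different users, so the $B$ points of a type have a joint
density. By Lemma~\ref{lem:int} there is a unique $z_A\in\mathcal P$ with
$z_A(\bth^f)=w_f$ for all $f$ of type $(a,A)$. It is linear in these symbols, and every
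transmitter in $A\cup\{a\}$ can compute it. Define
\[
P(\bxi;\bth)=\sum_{A}z_A(\bth)\,\bxi^A .
\]

There is one common vector for each $(m-1)$-subset $A'$ of $[K_T]\setminus\{a\}$ and
each monomial of $\mathcal P$. In it, each transmitter $j\notin A'\cup\{a\}$ sends the
coefficient of that monomial in $z_{A'\cup\{j\}}$, and the others are silent. A user
with normalized channel $\by$ thereby learns all coefficients of
\begin{equation}\label{eq:dir}
\sum_{A'}\bxi^{A'}\sum_{j\notin A'\cup\{a\}}y_j\,z_{A'\cup\{j\}}(\bth)
=\by^T\nabla_{\bxi}P(\bxi;\bth).
\end{equation}
In the vectors private to $k$, transmitter $a$ alone sends the coefficients of the
polynomial $P(\bth_k;\bth)$. Its degree is at most $d$ in each indeterminate of block
$k$ and less than $d$ in the others, so it has $(1+1/d)^\kappa B$ coefficients.

The $k$-th user of $w_f$ substitutes $\bth=\bth^f$ and computes
\begin{equation}\label{eq:dec}
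P(\bth_k^f;\bth^f)
+\int_0^1\by_{f,k}^T\nabla_{\bxi}P(\bth_k^f+u\,\by_{f,k};\bth^f)\,du
=P(\mathbf 1_A;\bth^f)=z_A(\bth^f)=w_f .
\end{equation}
The left side is linear in its observations.

If $m=1$, let each transmitter $j\ne a$ send the coefficients of $z_{\{j\}}$ during the
private vectors instead, matching monomial to monomial. The user then learns
$P(\bth_k;\bth)+\sum_jy_jz_{\{j\}}(\bth)=P(\bth_k+\by;\bth)$, and evaluates it at
$\bth^f$.
\end{proof}

\subsection{Caching and delivery policies}\label{sec:pol}
Let integers $L_n\in[K_T]$ with $\sum_nL_n\le LN$ be given.

\subsubsection{Transmitter-side caching policy}
For each $m\in[\kappa]$ there are $\nu_m=K_T\binom{\kappa}{m}$ types $(a,A)$ with
$|A|=m$. Divide the files with $L_n=m+1$ into blocks of $\nu_m$ files. Independently in
each complete block, assign the types by a uniformly random bijection, and store a file
of type $(a,A)$ at $A\cup\{a\}$. Files in incomplete blocks and files with $L_n=1$
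receive no type. They are stored once, in round-robin order.

By symmetry, a complete block loads all transmitters equally. So the loads differ by at
most one and total at most $LN$, and none exceeds $\gamma_TN$.

\subsubsection{Content delivery policy}
Fix integers $d,R\ge1$. Let $r_{n,\ell}$ be the number of users with cache $\ell$ that
request $W^n$, and let $r_n=\sum_\ell r_{n,\ell}$. Sort the typed files with
$1\le r_n\le R$ by the tuple $(m,a,r_{n,1},\dots,r_{n,\Lambda})$, and form as many
batches as possible for each tuple. List the users of each file in order of their
caches. Within a batch, all users in a given position then have the same cache, so each
private vector is intended for one cache. Each requested file outside the batches is
multicast from a transmitter that stores it, which counts as one common vector.

The resulting vectors are linear functions $\bs(\bw)$ of a list $\bw$ of one symbol per
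file. We apply them to each of the lists $\bw_\tau=(W^n_\tau)_{n\in[N]}$ and combine the
results as in~\cite{MN,LE}.

\begin{lemma}\label{lem:cache}
If there are $c_0$ common vectors, and $c_\ell$ private vectors intended for cache
$\ell$, then all demands can be met with $F=\binom\Lambda t$ and delay
\[
(1-\gamma)\Big(c_0+\frac{\Lambda}{1+t}\max_{\ell\in[\Lambda]}c_\ell\Big).
\]
\end{lemma}
\begin{proof}
A user with cache $\ell$ needs to observe $\bs(\bw_\tau)$ for each $\tau\not\ni\ell$ and
each $\bs$ that is common or intended for $\ell$. It can compute $\bs(\bw_\tau)$ for
every $\bs$ when $\ell\in\tau$.

For a common $\bs$, send $\binom{\Lambda-1}{t}$ combinations of the vectors
$\bs(\bw_\tau)$, using a Vandermonde matrix with distinct nodes. Each user subtracts the
terms it knows and inverts the remaining square system.

Let $\bs_{\ell,i}$ be the $i$-th vector intended for cache $\ell$, or zero if
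$i>c_\ell$. For each $(t+1)$-subset $\chi$ of $[\Lambda]$ and each
$i\le\max_\ell c_\ell$, send
$\sum_{\ell\in\chi}\bs_{\ell,i}(\bw_{\chi\setminus\{\ell\}})$. A user with cache
$\ell\in\chi$ knows all terms except its own. Finally,
$\binom{\Lambda-1}{t}/F=1-\gamma$ and
$\binom{\Lambda}{t+1}/F=(1-\gamma)\Lambda/(1+t)$.
\end{proof}

\subsection{Achievable delay}
The cost of a file with load $x$ and redundancy $m+1$ is
\begin{equation}\label{eq:g}
g(x,1)=1,\qquad g(x,2)=\frac{x}{\kappa},\qquad
g(x,m+1)=\frac{m}{K_T-m}+\frac{x}{\binom{\kappa}{m}}\quad(2\le m\le\kappa).
\end{equation}

\begin{theorem}\label{th:ach}
For every $\epsilon>0$ there is a constant $C=C(\epsilon,K_T,\Lambda)$ with the
following property. For all $K$, $N$, $p$ and all integers $L_n\in[K_T]$ with
$\sum_nL_n\le LN$, some linear scheme with $F=\binom\Lambda t$ stores each $W^n$ whole
at no more than $L_n$ transmitters and achieves
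\[
\E\{T\}\le(1+\epsilon)(1-\gamma)\sum_{n}g(x_n,L_n)+C .
\]
\end{theorem}
\begin{proof}
It remains to account for the randomness of the demands. See Appendix~\ref{app:ach}.
\end{proof}

\section{Lower bound for linear schemes}\label{sec:conv}
We regard the received signal as a function of an indeterminate channel. If many
packets share few slots, their signals must satisfy polynomial relations of low degree.
A packet that many users decode cannot take part in such a relation. To count relations
of all degrees together we need Sperner's inequality~\cite{Sp}, which we prove in the
vector form used here.

\begin{lemma}\label{lem:sp}
Let $m\ge1$, let $U$ be a subspace of $(\mathcal F_{m-1})^S$, and let
$\mathcal F_1U\subseteq(\mathcal F_m)^S$ be the span of all $\xi_j\mathbf u$ with
$\mathbf u\in U$ and $j\in[K_T]$. Then
$\dim(\mathcal F_1U)/\sigma_m\ge\dim(U)/\sigma_{m-1}$.
\end{lemma}
\begin{proof}
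A \emph{term} is a monomial placed in one of the $S$ coordinates. Order terms by
coordinate and then lexicographically. Multiplication by $\xi_j$ preserves this order.
Let $\mathcal A$ and $\mathcal A^+$ be the sets of leading terms of the nonzero elements
of $U$ and $\mathcal F_1U$. By Gaussian elimination their sizes are the two dimensions.

Join each term of $\mathcal A$, with exponents $(e_1,\dots,e_{K_T})$, to its product
with $\xi_j$ by an edge of weight $e_j+1$, for every $j$. These products lie in
$\mathcal A^+$. The total weight at a term of $\mathcal A$ is $m-1+K_T=\kappa+m$. At a
term of $\mathcal A^+$ it is at most the sum of the exponents, which is $m$. Hence
$(\kappa+m)|\mathcal A|\le m|\mathcal A^+|$.
\end{proof}

\begin{theorem}\label{th:conv}
For almost every channel, the following holds for every demand, every linear scheme and
every set $\mathcal U$ of users, even if $\gamma_T=1$. Let $\mathcal I$ be the set of
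packets that no user in $\mathcal U$ caches, and let $r_i$ be the number of users in
$\mathcal U$ that request packet $i$. Then the number of slots satisfies
\begin{equation}\label{eq:conv}
S\ \ge\ \sum_{i\in\mathcal I}\phi(r_i).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:int} we may assume that, for each $m\ge0$, no nonzero form of degree
$m$ vanishes at $\sigma_m$ of the channel vectors.

Set all packets outside $\mathcal I$ to zero, so that the caches of $\mathcal U$ contain
only zeros. Over the $S$ slots, a user with channel $\bxi$ observes
$\sum_{i\in\mathcal I}w_i\bv_i(\bxi)$, where $w_i$ is the value of packet $i$ and
$\bv_i\in(\mathcal F_1)^S$ is given by its precoder. The precoders may depend on the
actual channels. These are now fixed, and only $\bxi$ varies.

Suppose that forms $q_i\in\mathcal F_{m-1}$ satisfy
$\sum_{i\in\mathcal I}q_i\bv_i=0$ identically in $\bxi$, and let $k\in\mathcal U$. The
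packet values $w_i=q_i(\bh_k)$ give user $k$ the all-zero observation, so it decodes
zero for every packet it requests. Thus $q_i$ vanishes at the channels of all $r_i$
users in $\mathcal U$ that request $i$. If $\mu(r_i)=m$, then $r_i\ge\sigma_{m-1}$, and
therefore
\begin{equation}\label{eq:free}
q_i=0\quad\text{for every $i$ with }\mu(r_i)=m .
\end{equation}

For $m\ge1$ let $\mathcal I_m=\{i\in\mathcal I:\mu(r_i)=m\}$, and put
\[
U_m=\sum_{i\in\mathcal I_1\cup\dots\cup\mathcal I_m}\mathcal F_{m-1}\bv_i
\ \subseteq\ (\mathcal F_m)^S,\qquad U_0=0 .
\]
The packets in $\mathcal I_1\cup\dots\cup\mathcal I_{m-1}$ contribute exactly
$\mathcal F_1U_{m-1}$ to this sum. By~\eqref{eq:free}, each packet in $\mathcal I_m$ adds
$\sigma_{m-1}$ further independent dimensions. Lemma~\ref{lem:sp} now gives
\[
\frac{\dim U_m}{\sigma_m}
=\frac{\dim(\mathcal F_1U_{m-1})+|\mathcal I_m|\,\sigma_{m-1}}{\sigma_m}
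\ge\frac{\dim U_{m-1}}{\sigma_{m-1}}+|\mathcal I_m|\,\frac{m}{\kappa+m}.
\]
Sum over $m$ and use $\dim U_m\le S\sigma_m$. Packets with $r_i=0$ contribute nothing
to~\eqref{eq:conv}.
\end{proof}

\begin{remark}
Without caches, and with $r$ users per file, the sum DoF is at most $1+\kappa/\mu(r)$.
This tends to one as $r\to\infty$, uniformly in the block length and the number of
files. So the collapse conjectured in~\cite{WSK}, although false in general, does occur
for linear schemes. For schemes that are linear only over the reals, the same proof
applies to the $2K_T$ real coordinates of the channel. It gives~\eqref{eq:conv} with
$2K_T$ in place of $K_T$ in~\eqref{eq:phi}.
\end{remark}

\section{Performance analysis}\label{sec:perf}
\subsection{Arbitrary popularity}
We allocate redundancy by the explicit rule
\begin{equation}\label{eq:alloc}
L_n^\star=\begin{cases}
2\mu(x_n)+2,&8\mu(x_n)\le\kappa,\\
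1,&\text{otherwise},
\end{cases}
\end{equation}
and compare the delay with $\Psi\triangleq(1-\gamma)\sum_n\phi(x_n)$.

\begin{theorem}\label{th:main}
For all $K$, $N$, $p$ and $L$, the optimal linear delay satisfies $T^\star\ge\Psi/8$. If
$\sum_nL_n^\star\le LN$, then
\begin{equation}\label{eq:main}
\tfrac18\Psi\ \le\ T^\star\ \le\ 10\,\Psi+C(K_T,\Lambda),
\end{equation}
and the upper bound is achieved with $F=\binom\Lambda t$. Moreover
$L_n^\star\le2+2\log_2(1+x_n)$, and the condition on $L$ holds for every $p$ whenever
\begin{equation}\label{eq:budget}
L\ \ge\ \min\Big\{K_T,\ 2+2\log_2\Big(1+\frac{K}{N(1+t)}\Big)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We apply Theorem~\ref{th:ach} to~\eqref{eq:alloc}, and Theorem~\ref{th:conv} to the users
of $\lceil\Lambda/(2+2t)\rceil$ caches. The calculations are in
Appendix~\ref{app:main}.
\end{proof}

The function $\phi$ grows at most logarithmically:
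\begin{equation}\label{eq:log}
\frac1{K_T}\le\phi(x)\le\frac{1+\log_2x}{K_T},\qquad x\ge1 .
\end{equation}
Indeed, let $m=\min\{\mu(x),K_T\}$. Then $\phi(x)\le m/K_T$. Also
$x\ge\sigma_{m-1}\ge2^{m-1}$, because $\sigma_i\ge2\sigma_{i-1}$ for $1\le i\le\kappa$.

\begin{corollary}\label{cor:zipf}
Let $p_n\propto n^{-\alpha}$ with $\alpha>1$, and put $n_0=x_1^{1/\alpha}$. Fix $K_T$,
$\Lambda$, $\gamma$ and $L>2$, and let $K,N\to\infty$ with $K=o(N^\alpha)$. Then
eventually
\[
T^\star=\Theta\big((1-\gamma)\,n_0/K_T\big),
\]
with constants depending only on $\alpha$. The delay~\eqref{eq:src}, even if evaluated
with $\gamma_T=1$, is larger by a factor $\Omega(K_T^{1-1/\alpha})$.
\end{corollary}
\begin{proof}
Here $x_n=(n_0/n)^\alpha$, $n_0\to\infty$ and $n_0=o(N)$. Comparison with integrals gives
$\sum_{n\le n_0}\ln x_n\le\alpha n_0$ and $\sum_{n>n_0}x_n\le1+n_0/(\alpha-1)$. Since
$L_n^\star=2$ for $n>n_0$, we get $\sum_nL_n^\star\le2N+O(n_0)$, which is eventually at
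most $LN$. By~\eqref{eq:log}, $\Psi=\Theta((1-\gamma)n_0/K_T)$. This tends to infinity and
absorbs the constant in~\eqref{eq:main}. On the other hand,
$\lfloor n_0K_T^{-1/\alpha}\rfloor$ files have $x_n\ge K_T$, and each contributes
$1-\gamma$ to~\eqref{eq:srclow}.
\end{proof}

\subsection{Uniform popularity and the leading constant}
With more redundancy the private vectors can be removed. Instead of sending the starting
values of $P$, we force them to be zero.

\begin{lemma}\label{lem:zero}
Let $f_1,\dots,f_E\in\mathcal F_m$ and $\mathbf e_1,\dots,\mathbf e_E\in\C^{K_T}$ satisfy
$f_i(\mathbf e_j)=\delta_{ij}$, and let the first partial derivatives of the $f_i$ span a
space of dimension $\Gamma$. Let $1\le r<E$ and $d\ge1$. For each $i>r$, take $d^{rK_T}$
symbols of type $i$, stored at every transmitter $j$ such that $\xi_j$ occurs in one of
$f_i,f_1,\dots,f_r$. Suppose that each symbol is wanted by $r$ users and no user wants
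two. Then, for almost every channel, $\Gamma(d+m)^{rK_T}$ common vectors deliver all
symbols.
\end{lemma}
\begin{proof}
Let $\bth=(\bth_1,\dots,\bth_r)$ now have blocks of $K_T$ indeterminates. For $i>r$, let
$G_i(\bxi;\bth)$ be the determinant whose rows are the vector $(f_i,f_1,\dots,f_r)$
evaluated at $\bxi,\bth_1,\dots,\bth_r$. Let $\Delta(\bth)=\det[f_l(\bth_k)]_{k,l\in[r]}$,
which is a nonzero polynomial since $\Delta(\mathbf e_1,\dots,\mathbf e_r)=1$. Then
\[
G_i(\bth_k;\bth)=0\quad(k\in[r]),\qquad
G_i(\mathbf e_j;\bth)=\delta_{ij}\Delta(\bth)\quad(j>r).
\]
To a symbol $w$ of type $i$, whose users have channels $\bh_1,\dots,\bh_r$, associate the
point $\bth^w=(\mathbf e_i-\bh_1,\dots,\mathbf e_i-\bh_r)$. Almost surely
$\Delta(\bth^w)\ne0$. By Lemma~\ref{lem:int} there is a unique $z_i$, of degree less than
$d$ in each indeterminate, with $z_i(\bth^w)\Delta(\bth^w)=w$ for all symbols of type $i$.

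Put $P=\sum_{i>r}z_iG_i$. The polynomial $\partial P/\partial\xi_j$ involves only symbols
stored at transmitter $j$, and has degree less than $d+m$ in each indeterminate of $\bth$.
All these derivatives therefore lie in one space of dimension $\Gamma(d+m)^{rK_T}$.
Transmitter $j$ sends the coordinates of its derivative in a fixed basis of that space.
The $k$-th user of $w$ learns $\bh_k^T\nabla_{\bxi}P$ and integrates as in~\eqref{eq:dec}.
It obtains $P(\mathbf e_i;\bth^w)-P(\bth^w_k;\bth^w)=w$.
\end{proof}

\begin{corollary}\label{cor:group}
Let $\gamma=0$ and $\gamma_T=1$, and let each file be requested by exactly $r\ge1$ users.
Let $D(r)$ be the supremum of $N/\E\{T\}$ over all $N$ and all linear schemes. Then
\begin{equation}\label{eq:group}
\frac{K_T-1}{\mu(r)+1}\ \le\ \max_{m\ge1}\frac{\sigma_m-r}{\sigma_{m-1}}
\ \le\ D(r)\ \le\ 1+\frac{K_T-1}{\mu(r)} .
\end{equation}
If $r=\sigma_j$ for some $j$, this determines $D(r)$ to within one DoF.
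\end{corollary}
\begin{proof}
The last inequality is Theorem~\ref{th:conv}. For the middle one, Lemma~\ref{lem:int}
gives $\sigma_m$ points and a dual basis of $\mathcal F_m$. When $\sigma_m>r$, apply
Lemma~\ref{lem:zero} with $E=\sigma_m$ and $\Gamma=\sigma_{m-1}$, and let $d\to\infty$.
Taking $m=\mu(r)+1$ gives the first inequality, and $m=\mu(r)=j+1$ gives the final claim.
\end{proof}

\begin{theorem}\label{th:stair}
Fix $\Lambda$, $\gamma$, $\gamma_T>0$ and a non-integer $\beta>0$. Let $p_n=1/N$ and
$K=rN$, where $r=\lceil K_T^\beta\rceil$. As first $N\to\infty$ and then $K_T\to\infty$,
\[
T^\star=(1+o(1))\,(1-\gamma)\,N\,\frac{\lceil\beta\rceil}{K_T},
\]
and this is achieved with $F=\binom\Lambda t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}

For $\beta>1$ and large $K_T$, expression~\eqref{eq:srclow} equals $(1-\gamma)N$, the
delay of plain multicasting. In this regime the best linear scheme improves on it by the
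factor $(1+o(1))K_T/\lceil\beta\rceil$.

\section{Numerical evaluation}\label{sec:num}
Table~\ref{tab} evaluates the formulas for $K_T=50$, as in the first scenario
of~\cite{Src}, where $L=5$. To isolate the effect of repeated requests, we take $\gamma=0$
and exactly $r$ requests per file. The second row is $\max_{m\le4}1/g(r,m+1)$, which
follows from Lemma~\ref{lem:grad} by rotating $a$ and letting $d\to\infty$.

\begin{table}[h]
\centering
\caption{Files delivered per unit of time for $K_T=50$ and $N\to\infty$. Achievable values
are rounded down and the bound is rounded up.}
\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Requests per file, $r$ & $10$ & $50$ & $200$ & $1000$ & $10000$\\ \hline
Scheme of~\cite{Src}, $L=50$ & $5$ & $1$ & $1$ & $1$ & $1$\\
Lemma~\ref{lem:grad}, $L=5$ & $19.9$ & $15.0$ & $13.3$ & $10.9$ & $7.4$\\
Lemma~\ref{lem:zero}, $L=50$ & $40$ & $24.5$ & $21.5$ & $16.5$ & $12.7$\\
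Bound on all linear schemes & $50$ & $25.5$ & $25.5$ & $25.5$ & $17.4$\\ \hline
\end{tabular}
\end{table}

The two middle rows are limits. One batch of Lemma~\ref{lem:grad} contains
$\binom{49}{m}d^{49r}$ files, so these rows do not describe a library of a few thousand
titles. The last row applies to every $N$.

\section{Final remarks and conclusions}
Under linear delivery on a constant generic channel, with shared receiver caches and
sufficiently many files, the cost of a popular file grows only logarithmically with its
load, until it reaches the cost of plain multicasting. A logarithmic number of copies
achieves this within a constant factor. Neither further copies nor finer subpacketization
can improve the order.

Two questions remain open. Our batches are exponentially large in the number of requests
per file, and we do not know whether this is necessary. We also have no matching result
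when the transmitters cannot afford the allocation~\eqref{eq:alloc}, since
Theorem~\ref{th:conv} makes no use of their memory constraint.

\appendices
\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Whenever $g(x_n,L_n)\ge1$, replace $L_n$ by $1$. This increases neither the memory nor the
claimed bound. Put $G=\sum_ng(x_n,L_n)$ and $b=\Lambda2^{K_T}$. By~\eqref{eq:g}, every file
with $L_n\ge2$ satisfies $Kp_n=(1+t)x_n\le b\,g(x_n,L_n)$. Hence the expected total number
of requests for typed files is at most $bG$.

We run the policies of Section~\ref{sec:pol} and count vectors, averaging over both the
demands and the types. Implied constants depend only on $K_T,\Lambda,d,R$.

\paragraph*{Files outside the batches}
Files with $L_n=1$ need at most one common vector each. There are $O(1)$ files in
incomplete blocks. By Markov's inequality, the expected number of typed files with $r_n>R$
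is at most $bG/R$.

To count the files left over by batching, condition on the demands. Fix $m$ and a vector
$(r_{n,1},\dots,r_{n,\Lambda})$ with sum in $[R]$. Let $\mathcal C$ be the set of typed
files with these values. This set does not depend on the random bijections. The number
$Y_{a,A}$ of its files that have type $(a,A)$ is a sum of independent Bernoulli variables,
one per block. Its mean is $|\mathcal C|/\nu_m$ and its variance is at most its mean.
Summing the $\nu_m$ variances gives
\[
\E\Big\{\min_{a,A}Y_{a,A}\Big\}\ge\frac{|\mathcal C|}{\nu_m}-\sqrt{|\mathcal C|}.
\]
The batches take at least $\min_{a,A}Y_{a,A}-d^{R\kappa}$ files of every type. So on average
at most $\nu_m(\sqrt{|\mathcal C|}+d^{R\kappa})$ files of $\mathcal C$ remain. There are
$O(1)$ sets $\mathcal C$, each of expected size at most $bG$. By Jensen's inequality, the
expected number of leftover files is $O(\sqrt G+1)$.

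\paragraph*{Files inside the batches}
By Lemma~\ref{lem:grad}, a batched file with $L_n=m+1\ge3$ accounts for
$\binom{\kappa}{m-1}/\binom{\kappa}{m}=m/(K_T-m)$ common vectors, and one with $L_n=2$
accounts for none. The private vectors satisfy
\[
c_\ell\le(1+1/d)^\kappa X_\ell,\qquad
X_\ell=\sum_{n:\,L_n\ge2}\frac{r_{n,\ell}}{\binom{\kappa}{L_n-1}} .
\]
Each $X_\ell$ is a sum of $K/\Lambda$ independent variables in $[0,1]$, one per user. Its
variance is therefore at most its mean, which is
\[
\bar X=\frac{1+t}{\Lambda}\sum_{n:\,L_n\ge2}\frac{x_n}{\binom{\kappa}{L_n-1}}\le G .
\]
Hence $\E\{\max_\ell X_\ell\}\le\bar X+\sqrt{\Lambda G}$.

\paragraph*{Total delay}
Lemma~\ref{lem:cache} gives
\[
\frac{\E\{T\}}{1-\gamma}\le\Big((1+1/d)^\kappa+\frac bR\Big)G+C'(\sqrt G+1),
\]
where $C'$ depends only on $K_T,\Lambda,d,R$. Choose $d$ and $R$ so that the coefficient of
$G$ is at most $1+\epsilon/2$, and use $C'\sqrt G\le\epsilon G/2+C'^2/(2\epsilon)$. Some
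fixed assignment of types does at least as well as the average. Only finitely many batches
can arise, so for almost every channel all of them are decodable.\hfill\qedsymbol

\section{Proofs of Section~\ref{sec:perf}}
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\paragraph*{Upper bound}
We show that $g(x_n,L_n^\star)\le9\phi(x_n)$. Theorem~\ref{th:ach} with $\epsilon=1/9$ then
gives the claim. Write $x=x_n$ and $\mu=\mu(x)$, and note that $L_n^\star\le K_T$.

If $\mu=0$, then $x<1$ and $g=x/\kappa\le\frac32\phi(x)$. If $8\mu>\kappa$, then $g=1$ and
$\phi(x)>1/9$. In the remaining case $1\le\mu\le\kappa/8$, and
\[
\frac{\binom{\kappa}{2\mu}}{\sigma_\mu}
=\prod_{i=1}^{\mu}\frac{\kappa-2\mu+i}{\mu+i}\cdot\frac{\kappa-\mu+i}{\kappa+i}
\ \ge\ \Big(3\cdot\frac78\Big)^{\mu}\ge1 .
\]
Thus $x<\sigma_\mu\le\binom{\kappa}{m-1}$ for $m=2\mu+1$, and so
\[
g(x,m+1)\le\frac{2m}{K_T-m}\le\frac{6\mu}{\kappa-2\mu}\le\frac{9\mu}{\kappa+\mu}=9\phi(x).
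\]

\paragraph*{Memory}
If $1\le\mu\le\kappa/8$, then
$x\ge\sigma_{\mu-1}=\prod_{i=1}^{\mu-1}(\kappa+i)/i\ge9^{\mu-1}\ge2^\mu-1$. Hence
$L_n^\star\le2+2\log_2(1+x_n)$, which is also clear in the other two cases. Since
$\sum_nx_n=K/(1+t)$ and $L_n^\star\le K_T$, concavity of the logarithm shows
that~\eqref{eq:budget} implies $\sum_nL_n^\star\le LN$.

\paragraph*{Lower bound}
The function $\phi$ is nondecreasing. We need two further properties.

First, $\phi(2x)\le2\phi(x)$. For $x<1$ we have $2x<K_T$, so
$\phi(2x)=\min\{2x,1\}/K_T$. For $x\ge1$ and $\mu=\mu(x)$, since $\kappa\ge2$,
\[
\frac{\sigma_{2\mu}}{\sigma_\mu}=\prod_{i=1}^{\kappa}\frac{2\mu+i}{\mu+i}
\ge\frac{(2\mu+1)(2\mu+2)}{(\mu+1)(\mu+2)}\ge2 .
\]
So $\mu(2x)\le2\mu$, which gives the property.

Second, a binomial variable $Z$ with mean $\lambda$ has
$\E\{\phi(Z)\}\ge\phi(\lambda)/2$. For $\lambda<1$ this follows from
$\Pr(Z\ge1)\ge1-e^{-\lambda}\ge\lambda/2$ and $\phi(1)=1/K_T$. For $\lambda\ge1$ we use the
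median bound $\Pr(Z\ge\lfloor\lambda\rfloor)\ge1/2$, valid for every binomial
distribution~\cite{KB}. Here $\phi(\lfloor\lambda\rfloor)=\phi(\lambda)$, because the
$\sigma_m$ are integers.

Now let $J=\lceil\Lambda/(2+2t)\rceil$, and let $\mathcal U$ be the users of caches
$1,\dots,J$. A uniformly random $t$-subset $\tau$ misses cache $1$ with probability
$1-\gamma$. Given this, it contains any particular other cache with probability
$t/(\Lambda-1)\le(1+t)/\Lambda$. By the union bound it misses all of $[J]$ with probability
at least $(1-\gamma)/2$. So at least this fraction of every file is cached by no user in
$\mathcal U$.

The number $Z_n$ of users in $\mathcal U$ that request $W^n$ is binomial with mean
$JKp_n/\Lambda\ge x_n/2$. Theorem~\ref{th:conv} gives
\[
\E\{T\}\ge\frac{1-\gamma}{2}\sum_n\E\{\phi(Z_n)\}
\ge\frac{1-\gamma}{4}\sum_n\phi(x_n/2)\ge\frac\Psi8 .
\]
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{th:stair}}\label{app:stair}
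Let $m=\lceil\beta\rceil$, so that $m-1<\beta<m$.

For the lower bound, apply Theorem~\ref{th:conv} to the users of one cache. They miss a
fraction $1-\gamma$ of each file. The number of them that request a given file is binomial
with mean $r/\Lambda\to\infty$, while $\sigma_{m-1}=O(K_T^{m-1})=o(r)$. By Chebyshev's
inequality this number is at least $\sigma_{m-1}$ with probability $1-o(1)$, uniformly in
$N$. Hence $T^\star\ge(1-o(1))(1-\gamma)Nm/(\kappa+m)$.

For the upper bound, use Lemma~\ref{lem:zero} with $2r$ in place of $r$. Take the forms
$\bxi^A$ and the points $\mathbf 1_A$, for all $m$-subsets $A$ of $[K_T]$. Then
$E=\binom{K_T}{m}$ and $\Gamma=\binom{K_T}{m-1}$. Let $J$ be the least integer with
$\binom Jm\ge2r$, so that $J=O(K_T^{\beta/m})=o(K_T)$. Order the forms so that the first
$2r$ involve only $\xi_1,\dots,\xi_J$. Each file then needs at most $J+m$ transmitters.

Divide the library in advance into sets of $(E-2r)d^{2rK_T}$ files, and apply the lemma to
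each set. Use the $K_T$ cyclic relabelings of the transmitters equally often. The files
left over, whose number is bounded independently of $N$, are stored once and multicast.
Each transmitter holds at most $N(J+m)/K_T$ files apart from these. Its memory constraint
is therefore met once $K_T$, and then $N$, are large.

If a file has fewer than $2r$ requests, add fictitious users with generic channels. If it
has more, serve $2r$ of them through the code and also multicast the file. By the Chernoff
bound the second case has probability at most $e^{-r/3}=o(1/K_T)$. All vectors are common,
so Lemma~\ref{lem:cache} gives
\[
\limsup_{N\to\infty}\frac{T^\star}{(1-\gamma)N}
\le\frac{\binom{K_T}{m-1}}{\binom{K_T}{m}-2r}\Big(1+\frac md\Big)^{2rK_T}+e^{-r/3}.
\]
Let $d\to\infty$. Since $r=o\big(\binom{K_T}{m}\big)$, the right side becomes
$(1+o(1))\,m/K_T$.\hfill\qedsymbol

\begin{thebibliography}{99}
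\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{Shan} K.~Shanmugam, M.~Ji, A.~M. Tulino, J.~Llorca, and A.~G. Dimakis,
``Finite-length analysis of caching-aided coded multicasting,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
\bibitem{Shar} S.~P. Shariatpanahi, S.~A. Motahari, and B.~H. Khalaj, ``Multi-server coded
caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
\bibitem{Nad} N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Fundamental limits
of cache-aided interference management,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, 2017.
\bibitem{LE} E.~Lampiris and P.~Elia, ``Adding transmitters dramatically boosts coded-caching
gains for finite file sizes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~36, no.~6, 2018.
\bibitem{Src} E.~Lampiris, B.~Serbetci, T.~Spyropoulos, G.~Caire, and P.~Elia,
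``Multi-transmitter coded caching networks with transmitter-side knowledge of file
popularity,'' arXiv:2103.11623, 2021.
\bibitem{JC} H.~Joudeh and B.~Clerckx, ``Rate-splitting for max-min fair multigroup multicast
beamforming in overloaded systems,'' arXiv:1707.00304, 2017.
\bibitem{WSK} H.~Weingarten, S.~Shamai, and G.~Kramer, ``On the compound MIMO broadcast
channel,'' in \emph{Proc. Information Theory and Applications Workshop}, 2007.
\bibitem{GJW} T.~Gou, S.~A. Jafar, and C.~Wang, ``On the degrees of freedom of finite state
compound wireless networks,'' arXiv:0909.4177, 2009.
\bibitem{MA} M.~A. Maddah-Ali, ``On the degrees of freedom of the compound MIMO broadcast
channels with finite states,'' arXiv:0909.5006, 2009.
\bibitem{HND} J.~Hachem, U.~Niesen, and S.~Diggavi, ``Degrees of freedom of cache-aided
wireless interference networks,'' arXiv:1606.03175, 2016.
\bibitem{WY} D.~Woodruff and S.~Yekhanin, ``A geometric approach to information-theoretic
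private information retrieval,'' \emph{SIAM J. Comput.}, vol.~37, no.~4, 2007.
\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of
the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.
\bibitem{ST} C.~Suh and D.~Tse, ``Interference alignment for cellular networks,'' in
\emph{Proc. Allerton Conf.}, 2008.
\bibitem{SHT} C.~Suh, M.~Ho, and D.~Tse, ``Downlink interference alignment,''
arXiv:1003.3707, 2010.
\bibitem{Sp} E.~Sperner, ``\"Uber einen kombinatorischen Satz von Macaulay und seine
Anwendungen auf die Theorie der Polynomideale,'' \emph{Abh. Math. Sem. Univ. Hamburg},
vol.~7, 1930.
\bibitem{Lub} D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory},
vol.~1, 1966.
\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,''
\emph{Statistica Neerlandica}, vol.~34, no.~1, 1980.
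\end{thebibliography}
\end{document}
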